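# Convolutional TpopT: Trained Template Optimization with Polynomial Time and Storage on Stationary Signal Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Template optimization (TpopT) replaces a template bank by a short trained search. Its guarantees require exponentially many initializations, and its trained form requires exponential storage. We remove both exponentials for stationary signal families, in which $N$ arbitrary shapes are moved by a $d$-parameter commutative group of shifts and phase modulations.

Let $n$ bound $d$ and the logarithms of the other problem parameters. Suppose that some algorithm with unlimited memory and computation attains a given average risk from $m$ adaptive correlations with a $D$-dimensional observation, in Gaussian noise of level $\sigma$. We prove that a trained network with one initialization, running time $D\,\mathrm{poly}(n)$ and storage $ND\,\mathrm{poly}(n)$ attains that risk, up to $1/n$, at noise level $\sigma/(\sqrt m\,\mathrm{poly}(n))$. This holds for every bounded shift-invariant loss, with no assumption on curvature. For nonperiodic families, the competing algorithm is evaluated on a polynomially wider parameter box. The polynomials have large degree. Training time is unrestricted, and under a standard lattice assumption it cannot be polynomial.

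## 1 Introduction

Many signals in science are governed by a few physical parameters. Matched filtering finds such a signal by correlating the data with a bank of templates that covers the signal manifold. The size of the bank is exponential in the dimension $d$.

Yan et al. (2023) proposed to optimize over the manifold instead. Their method, TpopT, converges linearly within a ball whose radius is the inverse curvature. They leave three problems open:

- The theory needs exponentially many initializations, although one suffices in their experiments after smoothing.
- The trained method stores exponentially many Jacobians, which they regard as its main limitation.
- It has no convolutional form.

The later method of Wang et al. (2025) converges globally, but it still stores a cover of the manifold, and its running time bound contains a term $e^{cd}$. The spectral search trees of Abdullah et al. (2014) tolerate strong Gaussian noise, but they store every template. Analyses of coarse-to-fine alignment (Vural & Frossard, 2013; Kruse et al., 2026) treat particular smoothing schemes.

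We study *stationary* families, where the correlation between two templates of the same shape depends only on the difference of their parameters. Examples include translated images, polynomial-phase signals, and the linear-phase waveforms used to build gravitational wave banks (Roulet et al., 2019). Even when a few correlations determine such a signal, decoding them can be hard, and a lookup table needs an entry for every distinguishable signal. We show that the table can be replaced by polynomially many filters and lattice bases per shape. Our contributions are:

- A convolutional TpopT network with one initialization, polynomial running time, and polynomial storage per shape. It matches every algorithm that uses $m$ correlations, once the noise is reduced by $\sqrt m$ times a polynomial. For nonperiodic families the competitor must handle a polynomially wider box (Theorem 1).
- An explicit guarantee for linear-phase chirps in any dimension (Corollary 2).
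- A proof, under a standard lattice assumption, that no polynomial-time method can replace the training (Proposition 3).

The closest algorithmic precedents are lattice decoding with preprocessing (Lagarias et al., 1990; Aharonov & Regev, 2005; Dadush et al., 2014) and the hidden number problem with advice (Boneh & Venkatesan, 1997; Akavia, 2009). There, the lattice is given or the individual samples are informative. Here every coordinate may lie far below the noise, and the shape is unknown. The measurable phases must be found one after another, and we must prove that nothing useful remains when this process stops.

## 2 Problem Formulation and Methods

Write $e(t)=e^{2\pi it}$ and $\langle h,a\rangle=\sum_t\bar h_ta_t$. Fix frequencies $k_1,\dots,k_D\in\mathbb R^d$ with $\|k_t\|_1\le\Omega$, where $\Omega\ge1$. Fix shapes $a_1,\dots,a_N\in\mathbb C^D$ of norm at most one. We observe

$$x=U_\xi a_\theta+\sigma z,\qquad U_\xi=\mathrm{diag}\big(e(\langle k_t,\xi\rangle)\big)_{t\le D},\qquad z\sim\mathcal{CN}(0,I).$$

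The index $\theta$ has an arbitrary prior $\mu$, and $\xi$ is uniform on a box. The variables $\theta,\xi,z$ are independent. Every continuous unitary action of $\mathbb R^d$ has this form in a suitable basis.

An *answer* is an element $o$ of a set on which $\mathbb R^d$ acts, written $o+\xi$. A *loss* is a measurable function $\ell(o;\theta,\xi)\in[0,1]$ satisfying

$$\ell(o+\xi';\theta,\xi+\xi')=\ell(o;\theta,\xi).$$

This covers estimation, denoising and classification. It covers detection if one shape is zero. The *risk* is the expected loss. The problem is *periodic* if all $k_t\in\mathbb Z^d$ and $\ell$ has period one in each coordinate of $\xi$.

**Correlation Algorithms.** An $m$-correlation algorithm adaptively chooses $w_1,\dots,w_m\in\mathbb C^D$, receives each $\langle w_j,x\rangle$ exactly, and returns an answer. Its memory, computation and randomness are unlimited. Matched filtering and TpopT belong to this class, and $mD$ is the cost by which Yan et al. compare them. Let $\mathrm{OPT}_P(m,\sigma)$ be the infimum of the risks of such algorithms when $\xi$ is uniform on $[0,P)^d$. For a periodic problem, it is the same for all integers $P\ge1$.

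**Convolutional TpopT.** A network is a finite rooted tree whose nodes store filters and other numbers. A run starts at the root and maintains an estimate $\hat\xi$ and some registers. At each node it computes $\langle U_{\hat\xi}h,x\rangle$ for the stored filters $h$, updates its state, and moves to a child. A leaf returns a stored answer, shifted by the final estimate. One filter thus serves all parameter values.

We count every real operation of a run, including comparisons, rounding and elementary functions. Storage is the number of stored scalars, apart from one answer for each of at most $N$ leaves.

## 3 Theory: Polynomial Time and Storage

**Theorem 1.** *There are absolute constants $C,n_0$ with the following property. Fix a family, prior and loss as in Section 2. Let $m\ge1$ and $0<\sigma\le1$, and let $n$ be an integer with*

$$n\ge\max\{n_0,\ d,\ \log(NDm\Omega/\sigma)\}.$$

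*There is a deterministic convolutional TpopT network that uses at most $n^C$ correlations, $Dn^C$ operations and $NDn^C$ storage, with the following guarantee. When $\xi$ is uniform on $[0,1)^d$ and the noise level is*

$$\sigma'=\frac{\sigma}{\sqrt m\,n^C},$$

*its risk is at most $\mathrm{OPT}_{n^C}(m,\sigma)+1/n$. For a periodic problem, this bound equals $\mathrm{OPT}_1(m,\sigma)+1/n$.*

**Interpretation: Optimal Noise Tolerance up to a Polynomial.** Fix a periodic problem and a target risk. Consider the largest noise level at which polynomially many correlations reach the target. Theorem 1 shows that also requiring polynomial time and polynomial storage per shape costs only a polynomial factor in this level, and $1/n$ in risk. Conversely, the network is itself a correlation algorithm. The two thresholds therefore agree up to a polynomial, separately for every family.

**Implications on Complexity.** A template bank may need about $N\Omega^d$ elements. The network has size polynomial in $d$ and $\log\Omega$. A concrete case is a chirp whose phase is $\sum_j\xi_j\psi_j(t)$. Its frequencies lie on the curve $t\mapsto(\psi_j(t))_j/2\pi$.

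**Corollary 2.** *Let $N=1$ and $s(\xi)=U_\xi a_1$. Suppose that the frequencies lie on a curve of length at most $M\in\mathbb N$, and let $n\ge\max\{n_0,d,2\log(DM\Omega)\}$. There is a network with time and storage $Dn^C$ that, at noise level $M^{-1/2}n^{-2C}$, returns $\hat\xi$ with $\|s(\hat\xi)-s(\xi)\|\le1/n$. It succeeds with probability at least $1-2/n$ over the noise and uniform $\xi\in[0,1)^d$.*

**Proof Ideas.** The network represents what it knows about $\xi$ as an approximate point of a lattice. A Gaussian on this lattice acts as a smoothing kernel, which may have many peaks in parameter space. At each node, training asks whether some filter responds noticeably when the signal is perturbed by this kernel and its shape is redrawn from the remaining candidates.

If no filter responds, no correlation algorithm can improve on what the network knows. If one does, we either separate the candidate shapes or extract a filter whose response is a single phase. Each new phase adds a dimension to the lattice and reduces its Gaussian mass by a constant factor. The process therefore ends after polynomially many rounds.

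The storage bound comes from making every branch depend on the shape alone, with high probability. All dependence on $\xi$ is handled by lattice rounding.

## 4 Training Convolutional TpopT

Theorem 1 places no limit on the work needed to find the network. This is unavoidable under a standard assumption.

**Proposition 3.** *There are random periodic problems with $N=1$, $D=d^2$, $\Omega\le d^{O(1)}$ and noise level $d^{-O(1)}$ with the following properties as $d\to\infty$.*

1. *With probability $1-o(1)$, the problem has a network with time and storage $d^{O(1)}$ and risk $o(1)$.*
2. *If a randomized polynomial-time algorithm, given the frequencies and $x$, has average risk at most $1/2$, then the lattice problem GapSVP with some polynomial approximation factor has a polynomial-time quantum algorithm.*

Under that assumption, no efficiently computed smoothing schedule and no polynomial-time training procedure can match the trained network on all stationary families.

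## 5 Discussion and Limitations

For stationary families, exponential storage and multiple initializations can both be avoided, at a polynomial price in noise level relative to polynomially many correlations.

The proof gives $C=410$, which we have not optimized. The theorem settles the exponential scaling and is not a practical design. It does not reach the detection threshold of an exhaustive search.

The benchmark charges for each correlation, so it gives no credit for computing many at once by a fast Fourier transform. Risks are averages over the prior. Commutativity is essential to our argument, and any noncommuting transformations must be absorbed into the $N$ shapes.

## Appendix A: Overview

Appendix B proves Theorem 1 and ends with its supporting lemmas. Appendix C proves the other two results.

Several tools are borrowed:

- Lattice rounding and the choice of basis follow Babai (1986), Lagarias et al. (1990) and Dadush et al. (2014).
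- The Gaussian estimates follow Banaszczyk (1993).
- The clustering is that of Linial & Saks (1993).
- Random rounding is used as in Impagliazzo et al. (2022).
- The change of measure is standard in adaptive sensing (Arias-Castro et al., 2013).

The alternative between progress and a lower bound resembles arguments for statistical queries (Feldman, 2017) and Bohr sets (Green, 2005).

We take $n_0$ sufficiently large and $C=410$, and set

$$p=n^5,\quad \varepsilon=\frac1{100n},\quad \delta=p^{-4},\quad \eta=p^{-30},\quad \eta_0=p^{-38},$$

$$\tau=\frac{\varepsilon\sigma}{\sqrt m},\qquad \tau_1=p^{-15}\tau,\qquad \tau_0=p^{-80}\tau .$$

Then $n^C=p^{82}$, $\tau\ge e^{-p}$ and $\sigma'\le\tau_0/p$. Unmarked norms are Euclidean, including for tensors. For a discrete set $X$, put $\rho(X)=\sum_{v\in X}e^{-\pi\|v\|^2}$. We assume that $\mu$ has full support.

## Appendix B: Proof of Theorem 1

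### B.1 Discretization and conventions

Let $q=\lceil e^{4n}\rceil$ and $\Gamma=q^{-1}\mathbb Z^d$. Rounding $\xi$ down to $\Gamma$ changes the signal by at most $2\pi\Omega/q\le\varepsilon\sigma'$. At either noise level, this changes the law of the data by at most $\varepsilon$ in total variation. The rounding remainder is uniform and independent of the grid point. Averaging $\ell$ over it gives a $\Gamma$-invariant loss. We may thus assume that $\xi$ is uniform on the grid points of its box, at a cost of $\varepsilon$ in each of the two risks.

We construct a random tree, with fresh randomness at each node. Each node has a list $A$ of shapes, and the lists of its children are disjoint subsets of $A$. Only nodes with nonempty lists are stored. Every shape therefore has a single path. A run that requests a missing child returns an arbitrary answer.

Call an event *likely* if it has probability at least $1-\delta$ over the current node's randomness, given the input and all ancestors. Successive random choices are made at separate nodes. During the construction we assume that all likely events occur, and that

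$$\text{each correlation with a shifted filter }h\text{ has noise at most }\tau_0\|h\|.\tag{1}$$

Section B.4 bounds the probability that these assumptions fail.

**Reading a feature.** A *feature* is a real number $X(\theta)$ determined by the node and the shape. Suppose the run has an estimate within $\gamma$ of it. To *read* the feature, the node stores a partition of $\mathbb R$ into intervals of length $2\gamma/\delta$, with a uniform random offset. Shapes are assigned to children by the interval containing $X(\theta)$. The run chooses its child by the interval containing the estimate.

It is likely that the two intervals agree. At the child, the midpoint gives the feature to within $p^4\gamma$ for every listed shape.

**The state.** The construction proceeds in rounds. At the start of a round, the node has a full-rank lattice $L\subset\mathbb R^r$, with $d\le r\le p$. It also has a vector $\phi_\theta\in\mathbb R^r$ for each $\theta\in A$, whose first $d$ coordinates vanish. Write

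$$[\lambda]=\eta_0^{-1}(\lambda_1,\dots,\lambda_d),\qquad U_\lambda=U_{[\lambda]}.$$

We always have $[L]=\Gamma$. The run holds a vector $y\in\mathbb R^r$ such that

$$\|y-\phi_\theta-\lambda_\natural\|_\infty\le\eta_0\quad\text{for some }\lambda_\natural\in L\text{ with }[\lambda_\natural]=\xi.\tag{2}$$

At the root, $L=\eta_0\Gamma$ and $y=\phi_\theta=0$. We cut off the tree after $\lfloor p/2\rfloor$ rounds. Each round increases $r$ by at most one.

### B.2 One round

**Step 1: Align.** By Lemma 4, $L$ has a basis $b_1,\dots,b_r$ whose Gram–Schmidt vectors satisfy, for some $r_0$,

$$\|\tilde b_i\|\le\eta/p\quad(i\le r_0),\qquad \|\tilde b_i\|\ge\eta/p^2\quad(i>r_0).\tag{3}$$

Let $L_0$ be the lattice generated by $b_1,\dots,b_{r_0}$, and let $V$ be its span. The box $\Pi=\sum_i[0,1)\tilde b_i$ is a fundamental domain of $L$. Divide each side with $i>r_0$ into equal pieces of length between $\eta/p^2$ and $2\eta/p^2$. This divides $\Pi$ into cells of diameter at most $\eta/2$.

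The node stores a uniform $\zeta\in\Pi$. Decompose

$$y+\zeta=\hat\lambda+\mathrm{res},\qquad \phi_\theta+\zeta=\lambda_\theta+\mathrm{res}_\theta,$$

with $\hat\lambda,\lambda_\theta\in L$ and both residuals in $\Pi$. The run computes the first decomposition by Babai rounding and branches on the cell of $\mathrm{res}$. Shapes are assigned by the cell of $\mathrm{res}_\theta$.

Since $\mathrm{res}_\theta$ is uniform, the probability that it lies within $\sqrt p\,\eta_0$ of a cell boundary in some direction $i>r_0$ is at most $2p^{7/2}\eta_0/\eta\le\delta$. Otherwise, adding the error vector in (2) to $\mathrm{res}_\theta$ crosses no such boundary. Adding a suitable $u\in L_0$ then returns the sum to the same cell. Hence the run takes the correct child, and

$$\hat\lambda=\lambda_\natural+\lambda_\theta-u,\qquad u\in L_0,\qquad\|u\|\le\eta.\tag{4}$$

Set $\hat\xi=[\hat\lambda]$ and $a'_\theta=U_{-\lambda_\theta}a_\theta$. For the rest of the round, the noiseless response of a filter $h$ is $\langle h,U_ua'_\theta\rangle$.

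**Step 2: Stop or choose a witness.** Let $\nu(v)=e^{-\pi\|v\|^2}/\rho(L_0)$ on $L_0$. With $A$ the current list, draw $\theta\sim\mu(\cdot\mid A)$ and $v\sim\nu$ independently. Put $s=U_va'_\theta$, and let $s'$ be an independent copy. The node is a *stopping leaf* if

$$\Pr\big(|\langle w,s-s'\rangle|>\tau\big)\le\varepsilon\quad\text{for every unit vector }w.\tag{5}$$

Otherwise, fix a unit $w$ violating (5), and write $F_\theta(v)=\langle w,U_va'_\theta\rangle$.

**Step 3: Measure energy.** Define $\omega_t\in V$ by $\langle\omega_t,v\rangle=\langle k_t,[v]\rangle$ for $v\in V$. Let $L_0^*\subset V$ be the dual lattice, and put $\|\omega\|_*=\mathrm{dist}(\omega,L_0^*)$.

A *packet* consists of a unit vector $c\in\mathbb C^D$, a carrier $\omega\in V$, and offsets $\beta_t\in V$. On the support of $c$, they satisfy $\omega_t\equiv\omega+\beta_t\pmod{L_0^*}$ and $\|\beta_t\|\le R$. There are two types:

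- A *low* packet has $\omega=0$, $R=p^8$ and $j_0=1$.
- A *high* packet has $\|\omega\|_*>p^8$, $R=p^2$ and $j_0=0$.

Its moments and energy are

$$\mathsf m_j(a)=\sum_t\bar c_ta_t\Big(\frac{\beta_t}{2R}\Big)^{\otimes j},\qquad \mathcal E(a)=\sum_{j\ge j_0}\|\mathsf m_j(a)\|^2 .$$

The energy is a positive semidefinite form of trace at most $4/3$. Lemma 6 gives at most $D$ packets, with positive weights $\alpha_i$ summing to one, such that

$$\mathrm{Var}_\nu F_\theta\le p^{17}\sum_i\alpha_i\mathcal E_i(a'_\theta)+e^{-p^2}.\tag{6}$$

For a nonempty set $I$ of packets, write their weighted average energy as $\mathcal E_I(a)=a^*\Sigma_Ia$. Consider the feature

$$X_I(\theta)=\log\Big(\tau_1+\sqrt{\mathcal E_I(a'_\theta)}\Big).$$

To estimate it, store $p^{18}$ independent filters with law $\mathcal{CN}(0,\Sigma_I)$. By Chebyshev's inequality, their mean squared noiseless response is likely to be $(1\pm p^{-7})\mathcal E_I(U_ua'_\theta)$. By Markov's inequality, their mean squared norm is likely to be at most $4p^4$. By (1) and Lemma 6(b), the observed root mean square response is then

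$$(1\pm2p^{-7})\sqrt{\mathcal E_I(a'_\theta)}\pm2p^2\tau_0 .$$

This estimates $X_I$ to within $p^{-6}$, so we can read it to within $p^{-2}$.

Read $X_I$ for the set of all packets. Call the resulting child *quiet* if the value read is at most $\log(4\tau_1)$, and *active* otherwise.

**Step 4: At a quiet child, separate shapes.** Here (6) gives $\mathrm{Var}_\nu F_\theta\le p^{-12}\tau^2/4$. Apply the smoothed filter $\mathbb E_\nu U_{-v}w$, which has norm at most one. Its noiseless response is $\mathbb E_\nu F_\theta(v+u)$. By Lemma 5(b) and Cauchy–Schwarz, the observed response is within $p^{-6}\tau$ of $\mathbb E_\nu F_\theta$.

Read the real and imaginary parts of this mean, and end the round with $L,y,\phi_\theta$ unchanged. If two shapes end at the same node, their means differ by at most $3p^{-2}\tau$. For independent $v,v'\sim\nu$, Chebyshev's inequality then gives

$$\Pr\big(|F_\theta(v)-F_{\theta'}(v')|>\tau\big)\le\varepsilon/2.\tag{7}$$

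**Step 5: At an active child, measure a new phase.** Split the packets into two halves, read both features, and keep the half with the larger value. Repeat until one packet remains.

One half always has energy at least that of the whole set. Each of the at most $p$ splits therefore lowers the feature by at most $2p^{-2}$. Consequently the last packet has energy $\mathcal E=\mathcal E(a'_\theta)$ with $\sqrt{\mathcal E}\ge2\tau_1$. Exponentiating the value read for it gives a number $\varsigma\in[\tfrac12\sqrt{\mathcal E},2\sqrt{\mathcal E}]$, common to the list.

Store a centered, circular complex Gaussian filter $h$ with

$$\mathbb E|\langle h,a\rangle|^2=\sum_{j\ge0}\|\mathsf m_j(a)\|^2\quad\text{for all }a.$$

Now take $a=a'_\theta$, and define $f(v)=\sum_t\bar h_ta_te(\langle\beta_t,v\rangle)$ on $V$. Use orthonormal coordinates on $V$. Applying the covariance formula to the vectors $(a_t\beta_{t,l_1}\cdots\beta_{t,l_j})_t$ gives

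$$\mathbb E\|\nabla^jf(0)\|^2=(4\pi R)^{2j}\sum_{i\ge j}\|\mathsf m_i(a)\|^2 .$$

For $j\ge j_0$ this is at most $(4\pi R)^{2j}\mathcal E$, with equality at $j=j_0$. Each of the following events is therefore likely:

- (a) $\|h\|\le2p^2$.
- (b) $\|\nabla^jf(0)\|\le2p^2(8\pi R)^j\sqrt{\mathcal E}$ for all $j\ge j_0$.
- (c) For a high packet, $|f(0)|\ge p^{-2}\sqrt{\mathcal E}$. For a low packet, $\|\nabla\mathrm{Re}f(0)\|\ge4p^3\sqrt{\mathcal E}$.

For (a) and (b), apply Markov's inequality to $\|h\|^2$ and to $\sum_{j\ge j_0}(8\pi R)^{-2j}\|\nabla^jf(0)\|^2$. For (c), use the Gaussian small-ball bound. In the low case, some coordinate of $\nabla\mathrm{Re}f(0)$ has standard deviation at least $8p^{15/2}\sqrt{\mathcal E}$.

These events depend only on the node and the shape. We *drop* from the list any shape that violates one of them.

By (b) and Taylor expansion, $\|\nabla^jf(v)\|\le4p^2(8\pi R)^j\sqrt{\mathcal E}$ for $j\ge1$ and $\|v\|\le\eta$. For a high packet, it follows that $|f(v)-f(0)|\le|f(0)|/2$ on this ball. Define on the ball

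$$\psi=\frac{\arg f}{2\pi}\quad\text{(high, with a continuous branch)},\qquad \psi=\frac{\mathrm{Re}f}{p^3\varsigma}\quad\text{(low)}.$$

In both cases $\|\nabla^2\psi\|\le p^{16}$ on the ball. Moreover, $\|\nabla\psi(0)\|\le p^7$ in the high case, and $2\le\|\nabla\psi(0)\|\le p^8$ in the low case.

The filters $h$ and $(-2\pi i\beta_{t,l}h_t)_t$ measure $e(\langle\omega,u\rangle)f(u)$ and $e(\langle\omega,u\rangle)\nabla f(u)$. By (1) and (a), the errors are at most $p^{11}\tau_0\le p^{-54}\sqrt{\mathcal E}$. In the high case $\nabla\psi=\mathrm{Im}(\nabla f/f)/2\pi$, and the carrier cancels in this ratio. In both cases the run obtains, with error at most $p^{-44}$,

$$\nabla\psi(u)\qquad\text{and}\qquad\langle\omega,u\rangle+\psi(u)\pmod1 .$$

Call the second estimate $\hat\psi$. The first is within $2p^{-14}$ of $\nabla\psi(0)$, whose coordinates are features. Reading them gives a vector $g\in V$, common to the list, with $\|g-\nabla\psi(0)\|\le p^{-9}$.

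Put $\omega_+=\omega+g$ and $\psi_\theta=\psi(0)$. By Taylor's theorem,

$$\mathrm{dist}\big(\hat\psi-\psi_\theta-\langle\omega_+,u\rangle,\ \mathbb Z\big)\le p^{-9}\eta+p^{16}\eta^2+p^{-44}\le\eta_0/2.\tag{8}$$

We also have $\|\omega_+\|_*\ge1$. In the high case, this follows from $\|\omega\|_*>p^8$. In the low case, $1\le\|g\|\le2p^8$, while nonzero vectors of $L_0^*$ have length at least $1/\eta$ by Lemma 4.

End the round with

$$L^+=\big\{\big(\lambda,\ 2(\langle\omega_+,\lambda\rangle-j)\big):\lambda\in L,\ j\in\mathbb Z\big\},$$

$$y^+=\big(y,\ 2(\hat\psi+\langle\omega_+,\hat\lambda\rangle)\big),\qquad \phi_\theta^+=\big(\phi_\theta,\ 2(\psi_\theta+\langle\omega_+,\lambda_\theta\rangle)\big).$$

By (4) and (8), the invariant (2) holds again with the same $\eta_0$. Thus rounding errors do not accumulate. Lemma 5(c) gives

$$\rho(L^+)\le e^{-1/2}\rho(L).\tag{9}$$

### B.3 The number of rounds

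Fix the tree, draw $\theta\sim\mu$, and follow its path. The potential

$$\Phi=\log\mu(A)+\log\rho(L)$$

never increases and is always at least $\log\mu(\theta)$. At the root it is at most $d\log(1+q/\eta_0)\le5n^2$. Credit a dropped shape with one additional decrease of $1/2$. The expected total decrease is at most $5n^2+\log N+1/2\le6n^2$.

Consider a node where Step 2 chooses a witness. Let $b$ be the probability that two independent shapes from its list are both quiet and finish the round at the same node. The failure of (5), together with (7), gives $1-b\ge\varepsilon/2$.

An active shape contributes a decrease of at least $1/2$, by (9). A quiet shape whose final list has relative mass $t$ contributes $\log(1/t)\ge1-t$. The expected decrease in this round is therefore at least $(1-b)/2\ge\varepsilon/4$.

The expected number of rounds with a witness is thus at most $24n^2/\varepsilon$. By Markov's inequality, the shapes that reach the cutoff have total mass at most $\varepsilon$.

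### B.4 The run follows the path of its shape

Each round invokes at most $10p$ likely events. The probability that any of them fails, while the run is still on the correct path, is at most $10p^2\delta$.

To justify (1), fix the tree, $\theta$ and $\xi$. The path of $\theta$ has at most $p^{21}$ filters. By (4), each is applied at a shift $\xi+[\lambda_\theta]-[u]$, where $[u]\in\Gamma$ and $\|[u]\|_\infty\le p^8$. There are at most $(3p^8q)^d\le e^p$ such shifts. For each filter and shift, the noise exceeds the bound in (1) with probability at most $e^{-p^2}$. A union bound covers all of them, including those selected adaptively.

The assumptions of Section B.1 therefore fail with probability at most $11p^{-2}$.

### B.5 Comparing risks

For a stopping leaf with list $A$, define

$$\mathcal R_A=\inf_o\ \mathbb E\,\ell\big(o;\theta,[v-\lambda_\theta]\big),\qquad\theta\sim\mu(\cdot\mid A),\quad v\sim\nu.$$

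Let $\mathcal R=\sum_A\mu(A)\mathcal R_A$, summed over stopping leaves.

**The network.** The leaf stores an answer $o$ within $\varepsilon$ of the infimum, and a fresh sample $v\sim\nu$. It returns $o+[\hat\lambda-v]$. By (4) and invariance, the loss is $\ell(o;\theta,[u+v-\lambda_\theta])$. By Lemma 5(b), the laws of $u+v$ and $v$ differ by at most $2\eta$ in total variation. Including Sections B.3 and B.4, the risk averaged over the random tree is at most $\mathbb E\mathcal R+3\varepsilon$.

**The competitor.** Fix the tree and an $m$-correlation algorithm at noise level $\sigma$. Let $\xi$ be uniform on $\Gamma\cap[0,n^C)^d$. Condition on $\theta\in A$ for a stopping leaf, and fix $\theta_0\in A$.

The first $d$ coordinates of each $\phi_\theta$ vanish, and the residuals of shapes in $A$ share a cell. Hence $\|[\lambda_\theta-\lambda_{\theta_0}]\|_\infty\le\eta/\eta_0$. Draw an independent $v\sim\nu$, and replace the true parameter by

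$$\xi+[\lambda_{\theta_0}]+[v-\lambda_\theta].$$

Lemma 5(b) gives $\mathbb E|v_l|\le1$ for each coordinate. The replacement therefore changes the joint law of shape and parameter by at most $2d/(\eta_0n^C)\le\varepsilon$ in total variation.

Given $\xi$, the signal is now a fixed unitary image of $U_va'_\theta$, so it satisfies (5). By Lemma 7, up to total variation $11\varepsilon$, the answer is independent of $(\theta,v)$. Invariance of the loss shows that the conditional risk is at least $\mathcal R_A-12\varepsilon$. The competitor's risk is therefore at least $\mathcal R-12\varepsilon$.

This holds for every tree. Including discretization, the average risk of the random network exceeds $\mathrm{OPT}_{n^C}(m,\sigma)$ by at most $17\varepsilon<1/n$. Some realization meets this bound, and we fix it.

### B.6 Cost

The tree is a union of at most $N$ paths. Each path holds at most $p^{21}$ filters and $p$ lattice bases. In each round, shifting the input costs $O(Dd)$ and lattice rounding costs $O(p^2)$. Finding a child costs $O(p\log(2N))$. The time is thus at most $Dp^{22}$, and the storage is at most $NDp^{22}$. This proves Theorem 1. ∎

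*Remark on number sizes.* The real operations do not hide very long numbers. The triangular construction gives $\det L\le2^p$, and nonzero vectors of $L$ have length at least $\eta_0/q$. By Minkowski's theorem and (3), every product $\prod_{i\le j}\|\tilde b_i\|$ lies between $e^{-p^2}$ and $e^{p^2}$. Carriers have norm at most $\Omega/\eta_0$. With size-reduced bases, all registers of a successful run have magnitude $e^{O(p^2)}$.

### B.7 Supporting Lemmas

**Lemma 4.** *Every lattice of rank at most $p$ has a basis satisfying (3). Every nonzero vector of the corresponding $L_0^*$ has length at least $1/\eta$.*

*Proof.* Project the lattice orthogonally to the basis vectors already chosen. While the projection has a nonzero vector of length at most $\eta/p$, choose a shortest one and lift it to the lattice. This gives the first block.

The remaining projection $L'$ has minimum distance $\lambda_1(L')>\eta/p$. Let $\kappa$ be a shortest nonzero vector of its dual. Minkowski's theorem, applied to both lattices, gives $\|\kappa\|\lambda_1(L')\le p$. Any basis of $L'\cap\kappa^\perp$ extends to a basis of $L'$ by a vector with Gram–Schmidt length $1/\|\kappa\|\ge\eta/p^2$. Passing to a sublattice cannot decrease the minimum distance. Induction and lifting therefore give the second block.

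For nonzero $\kappa\in L_0^*$, take the first $i$ with $\langle\kappa,b_i\rangle\ne0$. Then $\langle\kappa,\tilde b_i\rangle$ is a nonzero integer, so $\|\kappa\|\ge1/\eta$. ∎

**Lemma 5.** *The following statements hold.*

- *(a) For $\omega\in V$, $\ \big|\mathbb E_\nu e(\langle\omega,v\rangle)-e^{-\pi\|\omega\|_*^2}\big|\le e^{-p^3}$.*
- *(b) For $u\in L_0$, the translate of $\nu$ by $u$ has $\chi^2$-divergence $e^{2\pi\|u\|^2}-1$ from $\nu$. Also, $\mathbb E_\nu\langle b,v\rangle^2\le\|b\|^2/2\pi$ for every $b$.*
- *(c) If $\|\omega_+\|_*\ge1$, then (9) holds.*

*Proof.* For $b\in V$, Poisson summation gives

$$\sum_{v\in L_0+b}e^{-\pi\|v\|^2}e(\langle\omega,v\rangle)=\frac1{\det L_0}\sum_{\kappa\in L_0^*}e^{-\pi\|\omega-\kappa\|^2}e(\langle\kappa,b\rangle).\tag{10}$$

The dual points are $1/\eta$-separated. By packing, all terms in the right-hand sum except a nearest one have total modulus at most

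$$\sum_{j\ge1}(2j+1)^pe^{-\pi j^2/(4\eta^2)}\le e^{-p^3}.$$

Taking $b=0$ and dividing by the case $\omega=0$ proves (a).

The first claim of (b) follows by summing the exponential of $-\pi$ times the identity

$$2\|v-u\|^2-\|v\|^2=\|v-2u\|^2-2\|u\|^2.$$

For the second, we may assume $b\in V$. Equation (10) gives $\rho(L_0-b)\le\rho(L_0)$. Hence $\mathbb E_\nu e^{2\pi\langle b,v\rangle}\le e^{\pi\|b\|^2}$, and expansion at zero gives the claim.

For (c), write $\rho(L^+)=\sum_{\lambda\in L}e^{-\pi\|\lambda\|^2}\vartheta(\langle\omega_+,\lambda\rangle)$, where

$$\vartheta(t)=\sum_{j\in\mathbb Z}e^{-4\pi(t-j)^2}=\frac12\sum_{j\in\mathbb Z}e^{-\pi j^2/4}e(jt)\le0.55+e^{-\pi/4}\cos2\pi t .$$

On each coset of $L_0$ in $L$, the component orthogonal to $V$ is constant. By (10), the Gaussian average of the cosine on that coset is at most $(e^{-\pi}+e^{-p^3})/(1-e^{-p^3})<0.05$. The average of $\vartheta$ is therefore less than $0.58<e^{-1/2}$. ∎

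**Lemma 6.** *(a) For each unit $w$, there are at most $D$ packets, with positive weights summing to one, such that for all $\|a\|\le1$,*

$$\mathrm{Var}_\nu\langle w,U_va\rangle\le p^{17}\sum_i\alpha_i\mathcal E_i(a)+e^{-p^2}.$$

*(b) For every packet and every $u\in L_0$ with $\|u\|\le\eta$, the numbers $\sqrt{\mathcal E(U_ua)}$ and $\sqrt{\mathcal E(a)}$ agree within a factor $\exp(p^{-21})$.*

*Proof.* (a) Let $B_0=\{t:\|\omega_t\|_*\le p^8\}$. We divide the remaining coordinates into colored clusters, using the pseudometric $\|\omega_t-\omega_{t'}\|_*$.

Choose an available point, and grow a ball around it in steps of length $p$. Stop when the next step would at most double the number of available points inside. The radius is then at most $p\log_2D\le p^2$. Make the ball a cluster, and postpone the next shell to later colors. Repeat until no point is available, and then begin a new color.

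Each color covers at least half of the remaining points, so at most $p$ colors are needed. Clusters of the same color are more than $p$ apart.

Put $F_B(v)=\sum_{t\in B}\bar w_ta_te(\langle\omega_t,v\rangle)$, and note that $\sum_t|w_ta_t|\le1$. Cauchy–Schwarz over colors, followed by Lemma 5(a) for the cross terms, gives

$$\mathbb E_\nu\Big|\sum_{B\ne B_0}F_B\Big|^2\le p\sum_{B\ne B_0}\mathbb E_\nu|F_B|^2+2pe^{-\pi p^2}.$$

Let $w_B$ be the restriction of $w$ to $B$. Diagonalize $\mathbb E_\nu(U_{-v}w_B)(U_{-v}w_B)^*=\sum_i\alpha_ic_ic_i^*$. Each $c_i$ defines a high packet whose carrier is the frequency at the center of $B$. These weights sum to $\|w_B\|^2$, and

$$\mathbb E_\nu|F_B|^2=\sum_i\alpha_i|\langle c_i,a\rangle|^2\le\sum_i\alpha_i\mathcal E_i(a).$$

On $B_0$, replace each $\omega_t$ by its shortest representative $\beta_t$. This leaves $F_{B_0}$ unchanged on $L_0$, and we use the new formula on all of $V$. Let $\nu_0$ have density $e^{-\pi\|v\|^2}$ on $V$. The vectors $\beta_t$ and their differences have length less than $1/(2\eta)$. Lemma 5(a) and the Gaussian Poincaré inequality therefore give

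$$\mathrm{Var}_\nu F_{B_0}\le\frac1{2\pi}\mathbb E_{\nu_0}\|\nabla F_{B_0}\|^2+3e^{-p^3}.$$

Diagonalize the second moment of $(w_te(-\langle\beta_t,v\rangle))_{t\in B_0}$ under $\nu_0$. This gives low packets with total weight $\|w_{B_0}\|^2$. The gradient term equals

$$2\pi\sum_i\alpha_i\Big\|\sum_t\bar c_{i,t}a_t\beta_t\Big\|^2\le8\pi p^{16}\sum_i\alpha_i\mathcal E_i(a).$$

The inequality $\mathrm{Var}(X+Y)\le2\mathrm{Var}X+2\mathbb E|Y|^2$ completes (a).

(b) The carrier contributes only a scalar phase, so it may be ignored. Along the path $a_t(s)=e(s\langle\beta_t,u\rangle)a_t$, the derivative of $\mathsf m_j$ is $4\pi iR$ times the contraction of $\mathsf m_{j+1}$ with $u$. The sequence $\mathsf m=(\mathsf m_j)_{j\ge j_0}$ thus satisfies $\|\mathsf m'\|\le4\pi R\eta\|\mathsf m\|$. Since $4\pi R\eta\le p^{-21}$, Grönwall's inequality in both directions proves the claim. ∎

**Lemma 7.** *Let a random signal $s$ satisfy (5), and run an $m$-correlation algorithm on $s+\sigma z$. There is a fixed distribution on answers such that, for a set of signals of probability at least $1-2\varepsilon$, the law of the answer is within $9\varepsilon$ of it in total variation.*

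*Proof.* By Gram–Schmidt, we may assume that there are $m'=\min\{m,D\}$ orthonormal queries. Given the signal and the past, each response then has fresh $\mathcal{CN}(0,\sigma^2)$ noise.

Let $\mathrm{med}(w)$ be the median of $\langle w,s\rangle$, taken separately in its real and imaginary parts. In a *reference run*, answer each query by $\mathrm{med}(w)$ plus fresh noise. Let $W$ be a uniformly chosen query of this run, and put $\Sigma=\mathbb EWW^*$. Then $\mathrm{tr}\,\Sigma=1$. Write $\|a\|_\Sigma^2=a^*\Sigma a$.

Take $g\sim\mathcal{CN}(0,\Sigma)$. Whenever $\|s-s'\|_\Sigma>4\tau$,

$$\Pr_g\big(|\langle g,s-s'\rangle|>2\tau,\ \|g\|\le2\big)\ge e^{-1/4}-\tfrac14>\tfrac12 .$$

Applying (5) to $g/\|g\|$ gives $\Pr(\|s-s'\|_\Sigma>4\tau)\le2\varepsilon$. There is therefore a vector $s_0$ such that $\mathcal G=\{\|s-s_0\|_\Sigma\le4\tau\}$ has probability at least $1-2\varepsilon$.

Each closed half-line starting at a median has probability at least $1/4$ within $\mathcal G$. Consequently

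$$|\mathrm{med}(w)-\langle w,s_0\rangle|^2\le4\,\mathbb E\big[|\langle w,s-s_0\rangle|^2\mathbf 1_{\mathcal G}\big].$$

Averaged over $w=W$, the right side is at most $64\tau^2$. For $s\in\mathcal G$, the triangle inequality gives

$$\mathbb E_W|\langle W,s\rangle-\mathrm{med}(W)|^2\le144\tau^2.$$

By the chain rule, the relative entropy of the reference run with respect to the run on $s$ is at most $144m\tau^2/\sigma^2=144\varepsilon^2$. Pinsker's inequality finishes the proof. ∎

## Appendix C: Proofs of Corollary 2 and Proposition 3

**Proof of Corollary 2.** Divide the curve into $m=Mn^{C+4}$ arcs of length at most $n^{-C-4}$, and group the coordinates by arc. For $\xi\in[0,n^C)^d$, the phase varies by at most $n^{-3}$ on each arc. Every $s(\xi)$ is therefore within $n^{-3}$ of the span of the restrictions of $a_1$ to these groups.

With $m$ correlations, project the data onto this span. Choose an $n^{-3}$-net of the signals with at most $e^{n^2}$ points. Return the parameter of the net point whose projection is nearest to the projected data.

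Take $\sigma=n^{2-C/2}$. By a Gaussian tail bound, a fixed net point farther than $1/n$ from the signal beats the closest net point with probability at most $e^{-n^3}$. For the loss $\mathbf 1\{\|s(\hat\xi)-s(\xi)\|>1/n\}$, a union bound gives $\mathrm{OPT}_{n^C}(m,\sigma)\le1/n$. Theorem 1 applies, with $\sigma'=M^{-1/2}n^{-2C}$. ∎

**Proof of Proposition 3.** Choose a prime $Q\in[d^{C+5},2d^{C+5}]$. Draw $D=d^2$ frequencies independently and uniformly from $\{0,\dots,Q-1\}^d$, and put $s(\xi)_t=D^{-1/2}e(\langle k_t,\xi\rangle)$. The loss is zero if every coordinate of $\hat\xi-\xi$ has distance less than $1/(2Q)$ from $\mathbb Z$, and one otherwise.

If a coordinate of $\Delta$ has distance at least $1/(2Q)$ from $\mathbb Z$, then

$$|\mathbb E\,e(\langle k_t,\Delta\rangle)|\le\frac1{Q\sin(\pi/2Q)}\le\frac23 .$$

Hoeffding's inequality on a net of $e^{O(d\log d)}$ points shows that, with probability $1-o(1)$, every such $\Delta$ has $\|s(\Delta)-s(0)\|\ge1/2$. At $\sigma=d^{-2}$, the noise has norm below $1/4$ with probability $1-o(1)$. Reading all coordinates and choosing the nearest signal then has risk $o(1)$. Theorem 1, with $n=d$ and $m=D$, gives part 1 at $\sigma'=d^{-C-3}$.

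For part 2, we use the theorem of Regev (2009). In the learning with errors problem, one must recover $\xi_0\in\mathbb Z_Q^d$ from uniform $k_t$ and the values

$$b_t=\langle k_t,\xi_0\rangle/Q+g_t\pmod1,\qquad g_t\sim\mathcal N(0,\alpha^2/2\pi).$$

If $\alpha Q>2\sqrt d$, an efficient solver yields an efficient quantum algorithm for GapSVP with factor $\tilde O(d/\alpha)$. Constant success probability suffices, since candidates can be checked on fresh samples.

Take $\alpha=\sigma'/d$, so that $\alpha Q\ge d$. Form the vector $(D^{-1/2}e(b_t))_t$, apply $U_{\xi_1}$ for a uniform $\xi_1\in[0,1)^d$, and add noise $\sigma'z$. The result is within $O(\alpha/\sigma')=O(1/d)$ in total variation of an observation with the uniform parameter $\xi_1+\xi_0/Q$ modulo one. Given an estimate with zero loss, subtracting $\xi_1$, multiplying by $Q$ and rounding recovers $\xi_0$. An algorithm with risk at most $1/2$ therefore solves learning with errors with probability at least $1/2-o(1)$. ∎
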